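# The Price of Many Players in Concave Network Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of gradient play are needed before *each* of the $n$ players in a concave network zero-sum game is within $\epsilon$ of a best response. For Lipschitz payoffs, no-regret learning gives $O(n^2/\epsilon^2)$. We give a simple uncoupled rule whose last iterate needs only $O(\epsilon^{-2}\log^3(n/\epsilon))$ rounds, on every graph, without smoothness or strong concavity. Noisy gradients cost one more logarithm. Up to logarithms, this is the cost of maximizing a single concave function. The rule is tuned to the time horizon, and we show that this matters: a deterministic rule with a polynomial rate in all rounds must pay a power of $n$, even on a star. Our upper bounds extend to monotone games, where we show that the best deterministic horizon-free rate is $(n/t)^{1/3}$, up to logarithms.

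**Keywords:** Network zero-sum games · Last iterate convergence · Number of players · Nonsmooth payoffs

## 1 Introduction

Adversarial learning architectures often involve many agents, such as an ensemble of generators facing one discriminator. Kadan and Fu [13] model them as concave *network zero-sum games* (NZSGs). Each player sits at a node of a graph and uses one strategy against all her neighbors, and the payoffs sum to zero. They show that several convergence results for two-player zero-sum games survive in this model.

Their work raises two issues. First, their bounds deteriorate polynomially with the number of players $n$, and their experiments with smooth payoffs lead them to doubt that this is tight. Second, for Lipschitz payoffs their step sizes depend on the time horizon. We study the dependence on $n$ for Lipschitz payoffs and find that it is governed by knowledge of the horizon.

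The dependence on $n$ has a structural source. An $\epsilon$-Nash equilibrium must satisfy every player, whereas the zero-sum property controls only a sum over players. Regret bounds make the average incentive to deviate $O(1/\sqrt T)$ after $T$ rounds, but allow the whole sum to fall on one player. With smooth payoffs and exact gradients, one can regularize and drive the sum down exponentially fast. With nonsmooth or noisy gradients this is impossible, even for one player.

Our main result removes the polynomial dependence nevertheless.

- **Known horizon (Theorem 1).** Under an uncoupled, single-loop rule, every player's incentive to deviate in round $T$ is $O(\log^{3/2}(nT)/\sqrt T)$. There is no dependence on the degrees or the dimensions. The rule tolerates noise, and it attains $\tilde O(1/T)$ when payoffs are strongly concave.
- **Unknown horizon (Theorems 2–4).** Another uncoupled rule achieves $\tilde O((n/t)^{1/3})$ in every round $t$. For monotone games this is optimal among deterministic algorithms, up to logarithms. For NZSGs, a deterministic guarantee $Ct^{-1/3}$ requires $C=\Omega(n^{1/6})$.

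The main tool is a betting argument. Each player bets on the movement of her own averaged gradient, and wins a large amount if that gradient becomes large. The zero-sum structure caps the total winnings at $O(n)$. Since winnings are exponential in the gradient, the cap costs only $\log n$.

### 1.1 Related Work

Cai et al. [4] studied NZSGs with finitely many actions. Kadan and Fu [13] introduced the concave version and the antisymmetry identity that we use.

The closest result on the number of players is due to Ao et al. [2]. For finite zero-sum polymatrix games with exact gradients, they reach an $\epsilon$-Nash equilibrium in $\tilde O(d_{\max}\|A\|_\infty/\epsilon)$ rounds, where $d_{\max}$ is the maximum degree and $\|A\|_\infty$ the largest payoff entry. Their argument rests on linear convergence in a regularized smooth game. Goldberg et al. [10] use logarithmically many queries to reach a fixed constant accuracy in games where each player has little influence. For Lipschitz concave NZSGs we know of no earlier dimension-free bound that is subpolynomial in $n$, even for centralized algorithms.

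Horizon-free last iterate rates of order $1/t$ are known for smooth monotone games [6] and zero-sum polymatrix games [5]. For smooth games with noise, see [19] and the $O(t^{-1/4})$ rate of Kim and Alacaoglu [14]. These bounds involve norms or sums over the whole profile, so they grow polynomially with $n$.

We borrow several ideas. Our certificates come from the Fitzpatrick function [9] and the calculus of enlargements of monotone operators [3]. Betting potentials, and the way we handle constraints, come from parameter-free online learning [8, 16]. Geometric shrinking of the search scale is in the spirit of recursive regularization [1]. Lemma 4 uses a potential like that of best response dynamics [12], and Lemma 5 adapts the random walk analysis of Krasnosel'skii–Mann iterations [7]. The lower bounds use the resisting oracle of [15] and a locality argument of the kind used in [11].

### 1.2 Notations and Mathematical Conventions

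Players are subscripts and rounds $t=1,2,\dots$ are superscripts. The norm $\|\cdot\|$ is Euclidean. For a profile $x=(x_i)_i$ we write
$$\|x\|_1=\sum_i\|x_i\|,\qquad \|x\|_\infty=\max_i\|x_i\|.$$
Projection onto $S$ is $\Pi_S$, and $a_+=\max(a,0)$. The symbol $\tilde O$ hides logarithms.

A *supergradient* of a concave $f:S\to\mathbb R$ at $x$ is a vector $g$ with $f(u)\le f(x)+\langle g,u-x\rangle$ for all $u\in S$. Subtracting an outward normal of $S$ at $x$ from $g$ gives another supergradient. The function is $\alpha$-*strongly concave* if $\frac\alpha2\|u-x\|^2$ can always be subtracted from the right side.

## 2 Lipschitz Network Zero-sum Games Basics

There are $n\ge2$ players. Player $i$ has a compact convex set $X_i\subset\mathbb R^{d_i}$ of diameter at most $D$, and a payoff $p_i$ on $X=\prod_iX_i$ that is concave in $x_i$. Let $\partial p(x)$ be the set of profiles $g$ in which each $g_i$ is a supergradient of $p_i(\cdot,x_{-i})$ at $x_i$. Define
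$$\mathrm{Gap}_i(x)=\max_{u_i\in X_i}p_i(u_i,x_{-i})-p_i(x),\qquad \mathrm{Gap}(x)=\max_i\mathrm{Gap}_i(x).$$
Thus $x$ is an $\epsilon$-Nash equilibrium exactly when $\mathrm{Gap}(x)\le\epsilon$.

**Definition 1.** The game is a *concave NZSG* if $p_i(x)=\sum_{j\sim i}p_{ij}(x_i,x_j)$, where $j$ ranges over the neighbors of $i$ in a graph, and $\sum_ip_i\equiv0$.

**Definition 2.** The game is an $L$-*Lipschitz monotone game* if each $p_i$ is $L$-Lipschitz in $\|\cdot\|_1$ and $\langle g-g',x-x'\rangle\le0$ for all $g\in\partial p(x)$ and $g'\in\partial p(x')$.

In round $t$ the players choose $x^t\in X$, and player $i$ receives a vector $\hat g_i^t$ of norm at most $L$. Feedback is *exact* if $\hat g^t\in\partial p(x^t)$. It is *noisy* if the conditional expectation of $\hat g^t$ given the past lies in $\partial p(x^t)$. Noise may be correlated across players. A rule is *uncoupled* if each player uses only her own strategy set, her own feedback, and common parameters such as $n,L,D$.

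**Lemma 1.** Consider a concave NZSG in which each $p_i$ is $L$-Lipschitz in $x_i$. After subtracting from each $p_i$ a function of $x_{-i}$, which changes neither gaps nor supergradients, it is a $2L$-Lipschitz monotone game.

*Proof.* Let $\Phi(x,u)=\sum_ip_i(u_i,x_{-i})$. Kadan and Fu [13, Lemma 1] show that $\Phi(x,u)=-\Phi(u,x)$. To see this, let each player choose $x_i$ or $u_i$ by an independent fair coin. The expected total payoff is $\frac14(\Phi(x,u)+\Phi(u,x))$, and it is zero.

For $g\in\partial p(x)$ we have $\Phi(x,u)\le\langle g,u-x\rangle$. Adding the same inequality with the roles exchanged gives monotonicity. The function $\Phi$ is $L$-Lipschitz in $u$ for $\|\cdot\|_1$, and hence also in $x$. So for a fixed $o_i\in X_i$, the payoff $p_i(x)-p_i(o_i,x_{-i})=-\Phi(x,(o_i,x_{-i}))$ is $2L$-Lipschitz. ∎

Since $\Phi$ is convex in $x$, the sum of the gaps at the time average is at most the sum of the average regrets. This gives the classical bound $O(nLD/\sqrt T)$. As a warm-up, we show that polynomial dependence on $n$ is real for this method.

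**Proposition 1.** There is a concave NZSG on a star, with $X_i=[0,1]$ and payoffs $2$-Lipschitz in own strategy, with the following property. For every step size $\eta>0$ and every $T<n$, the time average $\bar x$ of projected gradient ascent started at $0$ has $\mathrm{Gap}(\bar x)\ge1/48$.

*Proof.* Take a hub $0$ and $k=n-1$ leaves. The hub pays leaf $i$ the amount
$$2x_i-x_0\big((x_i-1+\tfrac1k)_+-\tfrac1{2k}\big).$$
Feedback is a one-sided derivative, which for a leaf lies in $[1,2]$. Once the leaves reach $1$, the hub's derivative is $1/2$. So $x_0^t=1$ in all but at most $3/\eta+2$ rounds.

On the other hand, $\bar x_i\le1-1/T\le1-1/k$ for each leaf. Hence $\mathrm{Gap}_0(\bar x)=\bar x_0/2$, which is at least $1/8$ if $\eta T\ge6$ and $T\ge8$. In the remaining cases, each leaf is at most $1/2$ for at least $T/24$ rounds, so her gap is at least $1-\bar x_i\ge1/48$. ∎

Until Section 4 we consider a Lipschitz monotone game, rescaled so that $L=D=1$. Then $\mathrm{Gap}$ is at most $1$ and is $2$-Lipschitz in $\|\cdot\|_1$. For $y\in X$, we measure how far $v$ is from being a supergradient profile at $y$ by
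$$E(y,v)=\sup\{\langle g-v,u-y\rangle:\ u\in X,\ g\in\partial p(u)\}.$$

**Lemma 2.**

(a) We have $E\ge0$, $E(y,0)\le n$, and $E(x,g)=0$ for $g\in\partial p(x)$.

(b) For $\beta\in(0,1)$,
$$E\big((1-\beta)(y,v)+\beta(y',v')\big)\le(1-\beta)E(y,v)+\beta E(y',v')-\beta(1-\beta)\langle v'-v,y'-y\rangle .$$

(c) If $r>0$ and $\|v\|_\infty\le r$, then for every $x\in X$,
$$\mathrm{Gap}(x)\le 2r+2E(y,v)/r+2\|x-y\|_1 .$$
If each $p_i$ is $\alpha$-strongly concave in $x_i$, the term $2r$ can be replaced by $2r^2/\alpha$.

*Proof.* (a) The first claim follows by taking $u=y$. The second follows from $\langle g_i,u_i-y_i\rangle\le p_i(u)-p_i(y_i,u_{-i})\le1$. The third is monotonicity.

(b) For fixed $(u,g)$, the expression inside the supremum satisfies this relation with equality.

(c) The game with payoffs $p_i(u)-2r\|u_i-y_i\|$ is continuous and concave on compact convex sets, so it has a Nash equilibrium $u$ [18]. Its optimality conditions give $g\in\partial p(u)$ with $\|g\|_\infty\le2r$ and $\langle g,u-y\rangle=2r\|u-y\|_1$. The first fact gives $\mathrm{Gap}(u)\le2r$, or $2r^2/\alpha$ under strong concavity. The second gives $E(y,v)\ge r\|u-y\|_1$. Now use the Lipschitz property of $\mathrm{Gap}$. ∎

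## 3 Last Iterate Convergence for Every Player

Lemma 2(c) sets the goal: make the single number $E(y,v)$ very small while keeping every $\|v_i\|$ moderately small.

### 3.1 Known Horizon

Fix $\beta\in(0,1)$ and $\lambda>0$, and let
$$\varphi(v)=\cosh(\lambda\|v\|),\qquad \eta_t=(1-\beta)^{2t}.$$
Player $i$ keeps a running average $y_i$ of her strategies and a running average $v_i$ of her gradients. She starts from any $y_i^1\in X_i$ and $v_i^1=0$. *Hyperbolic Gradient Ascent* is the rule
$$
\begin{aligned}
z_i^t&=y_i^t+\eta_t\nabla\varphi(v_i^t), & x_i^t&=\Pi_{X_i}(z_i^t),\\
y_i^{t+1}&=y_i^t+\beta(x_i^t-y_i^t),\qquad & v_i^{t+1}&=v_i^t+\beta d_i^t .
\end{aligned}\tag{HGA}
$$
Here $d_i^t$ is the projection of $\hat g_i^t-v_i^t$ onto $\{d:\langle d,z_i^t-x_i^t\rangle\le0\}$. When $z_i^t\in X_i$ it is simply $\hat g_i^t-v_i^t$. So HGA is gradient ascent with momentum, in which a player's step shrinks geometrically with time and grows exponentially with the norm of her momentum.

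**Theorem 1.** Fix a horizon $T$. For exact feedback let $\ell=\ln(2nT)$ and $s=1$. For noisy feedback fix $\delta\in(0,1)$ and let $\ell=s=\ln(2nT/\delta)$. Put
$$\beta=\frac{6\ell}T,\qquad \lambda=\frac1{16\sqrt{\beta s}},\qquad r=\frac{15\ell}\lambda=240\sqrt{\frac{6s\ell^3}T},$$
and assume $r\le1$. If each player uses HGA, then
$$\mathrm{Gap}(x^t)\le2r+4/T\qquad\text{for all } T/2\le t\le T .$$
This holds always with exact feedback, and with probability at least $1-\delta$ with noisy feedback. If the payoffs are $\alpha$-strongly concave, the same iterates satisfy $\mathrm{Gap}(x^t)\le2r^2/\alpha+4/T$.

When $r>1$, the first bound is true of every profile. Thus $O(\epsilon^{-2}\log^3(n/\epsilon))$ rounds suffice for an $\epsilon$-Nash equilibrium, and $O(\epsilon^{-2}\log^4(n/(\epsilon\delta)))$ suffice with noise. In high dimension, one player alone needs $\Omega(\epsilon^{-2})$ rounds [15].

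*Proof.* Write $\hat g^t=g^t+\zeta^t$, where $g^t\in\partial p(x^t)$ is the conditional mean and $\|\zeta^t\|_\infty\le2$. Let
$$\bar\zeta^1=0,\qquad \bar\zeta^{t+1}=(1-\beta)\bar\zeta^t+\beta\zeta^t,\qquad w^t=v^t-\bar\zeta^t .$$
Our potential is
$$Z^t=E^t+\eta_tP^t,\qquad\text{where } E^t=E(y^t,w^t),\quad P^t=\sum_i\varphi(v_i^t).$$
The assumption $r\le1$ gives $\beta\le1/3$, $T\ge3$ and $e^{2\lambda\beta}\le2$.

*Step 1: one round.* Suppose that
$$\|v^t\|_\infty\le1\quad\text{and}\quad\|\bar\zeta^t\|_\infty\le\frac1{4\lambda}.\tag{1}$$
We drop the superscript $t$ on vectors. By construction, $d_i=\hat g_i-v_i-c_i(z_i-x_i)$ for some $c_i\ge0$, and $\|d_i\|\le2$.

The vector $z_i-x_i$ is an outward normal at $x_i$. So $\tilde g_i=g_i-c_i(z_i-x_i)$ defines a profile $\tilde g\in\partial p(x)$. We have $w^{t+1}=(1-\beta)w+\beta\tilde g$ and $\tilde g-w=d+\bar\zeta-\zeta$. Lemma 2(a,b) gives
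$$\frac{E^{t+1}}{1-\beta}\le E^t-\beta\langle d+\bar\zeta-\zeta,\ x-y\rangle.\tag{2}$$

The function $\varphi$ satisfies $\|\nabla\varphi\|\le\lambda\varphi$ and $\nabla^2\varphi\preceq\lambda^2\varphi I$. It changes by a factor of at most $2$ over a distance $2\beta$. Hence $P^t\le2P^{t+1}$, and Taylor's theorem gives
$$\eta_tP^{t+1}\le\eta_tP^t+\beta\langle d,z-y\rangle+4\lambda^2\beta^2\eta_tP^t.\tag{3}$$
Since $y\in X$, we also have
$$\|x-y\|_1\le\|z-y\|_1\le\lambda\eta_tP^t.\tag{4}$$

Add (2) and (3). The terms in $d$ combine to $\beta\langle d,z-x\rangle\le0$. By (1) and (4), the term in $\bar\zeta$ is at most $\frac\beta4\eta_tP^t$. Also $4\lambda^2\beta^2\le\beta/4$. Therefore
$$\frac{E^{t+1}}{1-\beta}+\eta_tP^{t+1}\le Z^t+\frac\beta2\eta_tP^t+\beta\langle\zeta,x-y\rangle .$$
Using $P^t\le2P^{t+1}$ and $\eta_{t+1}=(1-\beta)^2\eta_t$, we obtain
$$\frac{Z^{t+1}}{1-\beta}\le Z^t+\beta\langle\zeta^t,x^t-y^t\rangle.\tag{5}$$

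*Step 2: all rounds.* Let $\tau$ be the first round in which (1) fails, or $T$ if there is no earlier failure. By (5), the process $(1-\beta)^{-t}Z^t$ stopped at $\tau$ is a nonnegative supermartingale. Its initial value is at most $3n$. By Ville's maximal inequality, with probability at least $1-\delta/2$ it never exceeds $6n/\delta\le e^\ell$. On that event,
$$Z^t\le e^\ell(1-\beta)^t\qquad\text{for all }t\le\tau.\tag{6}$$

A Euclidean martingale that starts at zero and has increments bounded by $c_k$ reaches norm $u$ with probability at most $2\exp(-u^2/(2\sum_kc_k^2))$ [17, Theorem 3.5]. Each $\bar\zeta_i^t$ is the final value of such a martingale with $\sum_kc_k^2\le4\beta$. Take $u=1/(4\lambda)=4\sqrt{\beta\ell}$. Then the second condition in (1) holds for all $t\le T$, except with probability $2nTe^{-2\ell}\le\delta/2$.

With exact feedback, $\zeta=0$, so both conclusions hold surely. From now on assume both.

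For $t\le\tau$, (6) gives $\cosh(\lambda\|v_i^t\|)\le e^\ell(1-\beta)^{-T}\le e^{13\ell}$. Thus
$$\|v^t\|_\infty\le14\ell/\lambda<1 .$$
So (1) never fails, $\tau=T$, and $\|w^t\|_\infty\le r$ for all $t\le T$.

*Step 3: the gap.* For $t\ge T/2$, (6) gives $Z^t\le e^{-2\ell}\le T^{-2}$. So $E^t\le T^{-2}$, and $\|x^t-y^t\|_1\le\lambda T^{-2}$ by (4). Both $\lambda$ and $1/r$ are at most $\sqrt T$. Lemma 2(c), applied to $(y^t,w^t)$, gives both claims. ∎

### 3.2 Unknown Horizon

HGA may be far from equilibrium early on, so restarting it with a longer horizon does not give a guarantee in every round. The next theorem does.

**Theorem 2.** With exact feedback, there is a deterministic uncoupled rule such that for every $t\ge1$,
$$\mathrm{Gap}(x^t)=O\big((n/t)^{1/3}\log^2(nt)\big).$$

Each player is tied to a sequence of moving anchors by springs of decreasing stiffness. All but the weakest spring have a cap on their force. A few players can therefore move quickly, while the total force on every player stays small.

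The rule runs in phases $J=\lceil\log_22n\rceil,\lceil\log_22n\rceil+1,\dots$. Phase $J$ has $K$ blocks of $N+1$ rounds and uses the parameters
$$\gamma_j=2^j/n\quad(0\le j\le J),\qquad \mu=1/\gamma_J,\qquad \Lambda=\mu/J,\qquad \theta=2^{-18}/J,$$
$$\beta=\theta\Lambda^2/528,\qquad N=\lceil\beta^{-1}\ln(1/\theta)\rceil,\qquad K=1600J^22^J .$$

In this subsection $j$ indexes levels, and each $\sigma_j$ and $a_j$ is a whole profile. Let $S_j=\{\sigma:\|\sigma\|_\infty\le\Lambda\}$ for $j<J$, and let $S_J$ be the whole space. For $\sigma\in S_j$ define
$$H_j(z)=\max_{\tau\in S_j}\Big(\langle\tau,z\rangle-\frac{\gamma_j}2\|\tau\|^2\Big),\qquad G_j(z,\sigma)=H_j(z)+\frac{\gamma_j}2\|\sigma\|^2-\langle\sigma,z\rangle .$$
Both split as sums over players, and each player's term in $G_j$ is nonnegative. The gradient $\nabla H_j(z)=\Pi_{S_j}(z/\gamma_j)$ is $1/\gamma_j$-Lipschitz.

A *state* is a pair $(y,\sigma)$ with $y\in X$ and $\sigma\in\prod_jS_j$. Its *error* at anchors $a=(a_0,\dots,a_J)$ and its *load* are
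$$\mathcal E_a(y,\sigma)=E\Big(y,\sum_j\sigma_j\Big)+\sum_jG_j(y-a_j,\sigma_j),\qquad \mathcal L(\sigma)=\sum_{j<J}\gamma_j\|\sigma_j\|^2 .$$

**Lemma 3.** Let $b_j=a_j+\gamma_j\sigma_j$ and $b'_j=a'_j+\gamma_j\sigma'_j$. Then

(a) $\mathcal E_{a'}(y,\sigma)\le2\mathcal E_a(y,\sigma)+\sum_j\|a_j-a'_j\|^2/\gamma_j$;

(b) $\sum_j\|b_j-b'_j\|^2/\gamma_j\le\sum_j\|a_j-a'_j\|^2/\gamma_j+4\mathcal E_a(y,\sigma)+4\mathcal E_{a'}(y',\sigma')$.

*Proof.* (a) Smoothness gives $G_j(z+e,\sigma_j)+G_j(z-e,\sigma_j)\le2G_j(z,\sigma_j)+\|e\|^2/\gamma_j$. Drop the second term on the left.

(b) Let $\Delta$ denote unprimed minus primed. Taking $\tau=(\sigma_j+\sigma'_j)/2$ in the definition of $H_j$ gives
$$4(G_j+G'_j)\ge\gamma_j\|\Delta\sigma_j\|^2+2\langle\Delta\sigma_j,\Delta a_j\rangle-2\langle\Delta\sigma_j,\Delta y\rangle .$$
Lemma 2(a,b) at the midpoint gives $4(E+E')\ge2\sum_j\langle\Delta\sigma_j,\Delta y\rangle$. Add these inequalities. ∎

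A *block* has fixed anchors $a$ and starts from a state $(y^\circ,\sigma^\circ)$. Put $h(x)=\sum_jH_j(x-a_j)$, $y=y^\circ$ and $v=\sum_j\sigma_j^\circ$. In each round, compute
$$x=\arg\max_{u\in X}\big(\langle v,u\rangle-h(u)\big),\qquad \sigma_j=\nabla H_j(x-a_j),$$
play $x$, and receive $g$. Between rounds, replace $(y,v)$ by $(1-\beta)(y,v)+\beta(x,g)$. The block returns the state $(y,\sigma)$ of its last round. All these operations split over players.

**Lemma 4.** Suppose $\mathcal E_a(y^\circ,\sigma^\circ)\le\Lambda^2/8$, $\mathcal L(\sigma^\circ)\le\Lambda^2$ and $\|\sum_j\sigma_j^\circ\|_\infty\le3$. Then in every round of the block, $\mathcal E_a(y,\sigma)\le\Lambda^2/8$ and $\|x-y\|_1\le9\Lambda$. The returned state has error at most $\theta\Lambda^2$.

*Proof.* Let $h^*(v)=\max_{u\in X}(\langle v,u\rangle-h(u))$ and
$$Q=E(y,v)+h(y)+h^*(v)-\langle v,y\rangle .$$
We show by induction that $Q\le\Lambda^2/8$. Initially $h^*(v)\le\sum_j(\langle\sigma_j^\circ,a_j\rangle+\frac{\gamma_j}2\|\sigma_j^\circ\|^2)$, so $Q\le\mathcal E_a(y^\circ,\sigma^\circ)$.

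In any round, $\nu=v-\sum_j\sigma_j$ is an outward normal of $X$ at $x$. For $u\in X$,
$$h(u)+h^*(v)-\langle v,u\rangle=\sum_jG_j(u-a_j,\sigma_j)+\langle\nu,x-u\rangle.\tag{7}$$
Also $E(y,v-\nu)\le E(y,v)+\langle\nu,x-y\rangle$. Hence $\mathcal E_a(y,\sigma)\le Q$. Lemma 3(b) with equal anchors gives $\sum_j\gamma_j\|\sigma_j-\sigma_j^\circ\|^2\le\Lambda^2$, so $\mathcal L(\sigma)\le4\Lambda^2$.

For player $i$, let $j(i)$ be the least $j<J$ with $\|\sigma_{j,i}\|\le\Lambda/2$, or $J$ if there is none. Charging each $j(i)\ge1$ to the level below it gives
$$\sum_i\gamma_{j(i)}\le1+8\mathcal L(\sigma)/\Lambda^2\le33 .$$

At level $j=j(i)$ the cap is inactive, so $\gamma_j\sigma_{j,i}=x_i-a_{j,i}$. Take $\tau_i=\sigma_{j,i}+e$ with $\|e\|\le\Lambda/2$ in the definition of $H_j$. This shows that player $i$'s term in $G_j(u-a_j,\sigma_j)$ is at least $\langle e,u_i-x_i\rangle-\frac{\gamma_j}2\|e\|^2$. So (7) gives, for $0\le c\le\Lambda/2$,
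$$h(u)+h^*(v)-\langle v,u\rangle\ge c\|u-x\|_1-33c^2/2.\tag{8}$$
With $u=y$ and $c=\Lambda/2$, this yields $\|x-y\|_1\le9\Lambda$.

Let $^+$ mark updated values. We always have $\|v\|_\infty\le3$, so $\|v^+-v\|_\infty\le4\beta$. Inequality (8) with $c=4\beta$, Lemma 2(a,b), and convexity give, respectively,
$$
\begin{aligned}
h^*(v^+)&\le h^*(v)+\beta\langle g-v,x\rangle+264\beta^2,\\
E(y^+,v^+)-\langle v^+,y^+\rangle&\le(1-\beta)\big(E(y,v)-\langle v,y\rangle\big)-\beta\langle g,x\rangle,\\
h(y^+)&\le(1-\beta)h(y)+\beta\big(\langle v,x\rangle-h^*(v)\big).
\end{aligned}
$$
Their sum is $Q^+\le(1-\beta)Q+\beta\theta\Lambda^2/2$. This closes the induction, and gives $Q\le\theta\Lambda^2$ after $N$ updates. ∎

The next lemma shows that the errors of many blocks accumulate only logarithmically.

**Lemma 5.** Let $R=\sum_{m=1}^{K+1}1/m$ and $k_0\le K$. Let $(b^k)_{k\le k_0}$ be a sequence in a normed space that is constant for $k\le0$, and let $a^k=\frac12(b^{k-1}+b^{k-2})$. Suppose that for all $k\le k_0$ and $m\ge1$,
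$$|b^k-b^{k-m}|^2\le|a^k-a^{k-m}|^2+\rho^2(1/R+m^2/K).$$
Then $|b^k-b^{k-1}|\le3\rho$ for all $k\le k_0$.

*Proof.* Put
$$s_m=1+\frac1R\sum_{l=m}^{K+1}\frac1l\in[1,2],\qquad \omega_k(m)=\rho\Big(s_1+\dots+s_m+\frac{mk_+}K\Big).$$
We show by induction on $k$ that $|b^k-b^{k-m}|\le\omega_k(m)$ whenever $k+m\le K+1$. This is clear if $k\le0$ or $m=0$. Otherwise, write
$$a^k-a^{k-m}=\tfrac12(b^{k-1}-b^{k-m-2})+\tfrac12(b^{k-2}-b^{k-m-1}).$$
Its norm is at most $A=\frac12(\omega_{k-1}(m+1)+\omega_{k-1}(m-1))$. We have $A\ge\rho m$ and $\omega_k(m)=A+\rho(\frac1{2Rm}+\frac mK)$. Hence $\omega_k(m)^2\ge A^2+\rho^2(1/R+m^2/K)$, which completes the induction. Take $m=1$. ∎

*Proof of Theorem 2.* Each phase starts from a pair $(y^0,f)$ with
$$\|f\|_\infty\le4\mu,\qquad E(y^0,f)\le q:=32\theta\Lambda^2.\tag{9}$$
In the first phase $1/4<\mu\le1/2$. So we can play an arbitrary $x^1$ in round 1 and take $(y^0,f)=(x^1,\hat g^1)$.

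For $k\le0$ set $y^k=y^0$. For these $k$, set $(a_j^k,\sigma_j^k)=(y^0,0)$ when $j<J$, and $(a_J^k,\sigma_J^k)=(y^0-\gamma_Jf,f)$. These states have error at most $q$.

Write $b_j^k=a_j^k+\gamma_j\sigma_j^k$. Block $k=1,\dots,K$ uses the anchors
$$a_j^k=\tfrac12(b_j^{k-1}+b_j^{k-2})\quad(j<J),\qquad a_J^k=y^0-(1-k/K)\gamma_Jf .$$
It starts from $(y^{k-1},\sigma^{k-1})$ and returns $(y^k,\sigma^k)$. Throughout block $k$ we have $\sigma_J=\mu(x-y^0)+(1-k/K)f$, and so
$$\Big\|\sum_j\sigma_j\Big\|_\infty\le2\mu+4\mu(1-k/K)\le6\mu\le3.\tag{10}$$

We check by induction that Lemma 4 applies to every block. Suppose all states with index below $k$ have error at most $q$. Use the norm $|a|^2=\sum_{j<J}\|a_j\|^2/\gamma_j$ on the levels below $J$, and let $\rho=\Lambda/10$. The parameters satisfy
$$\frac{\|a_J^l-a_J^{l-m}\|^2}{\gamma_J}\le\frac{16n\mu m^2}{K^2}=\frac{\rho^2m^2}K,\qquad 8q\le\frac{\rho^2}{10J}\le\frac{\rho^2}R .$$
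So Lemma 3(b) supplies the hypothesis of Lemma 5 with $k_0=k-1$. It follows that
$$|a^k-a^{k-1}|\le3\rho,\qquad \mathcal L(\sigma^{k-1})=|b^{k-1}-a^{k-1}|^2\le(4.5\rho)^2\le\Lambda^2 .$$
By Lemma 3(a), the starting error of block $k$ is at most $2q+10\rho^2\le\Lambda^2/8$. Lemma 4 applies, and the induction continues.

After block $K$, the pair $(y^K,\sum_j\sigma_j^K)$ has force at most $2\mu$ by (10), and $E\le\theta\Lambda^2$. It therefore satisfies (9) for phase $J+1$.

Lemma 4 and Lemma 2(c) with $r=6\mu$ give $\mathrm{Gap}(x^t)\le22\mu$ throughout the phase. The phases up to $J$ take $O(nJ^6/\mu^3)$ rounds in total. Any round $t$ of phase $J$ has $J=O(\log(nt))$, since phase $J-1$, if it exists, lasts at least $2^{J-1}$ rounds. Hence $\mu=O((n/t)^{1/3}\log^2(nt))$. ∎

## 4 Lower Bounds in the Number of Players

### 4.1 Known Horizon

Some growth with $n$ is unavoidable, even with exact gradients and payoffs affine in each strategy.

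**Proposition 2.** There are NZSGs with $L=D=1$ in which uncoupled rules need $\Omega(\log n)$ rounds to guarantee a $1/32$-Nash equilibrium.

*Proof.* Take a complete 8-ary tree with $X_i=[0,1]$, and a bit $b$. Each child $c$ pays her parent $i$ the amount $x_i(x_c-\frac12)/8$. Each leaf $c$ also receives $(b-\frac12)x_c$ from her parent.

Consider a leaf, or a player whose children are all within $1/4$ of $b$. Her derivative points toward $b$ and has magnitude at least $1/8$. By induction on height, every player in a $1/32$-Nash equilibrium is within $1/4$ of $b$.

Only the leaves' gradient formulas involve $b$, and information travels one edge per round. So the root acts independently of $b$ for $\Omega(\log n)$ rounds. ∎

### 4.2 Unknown Horizon

Here an *algorithm* is any deterministic, possibly centralized, map from past exact feedback to the next profile. As usual in nonsmooth optimization, an instance specifies which supergradient is returned at each profile. All strategy sets are unit balls of sufficiently large dimension.

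**Theorem 3.** For every algorithm and all $m\ge n\ge2$, there are an $n$-player $2$-Lipschitz monotone game and a round $m<t\le m^3$ with
$$\mathrm{Gap}(x^t)>\frac16\Big(\frac n{t\ln m}\Big)^{1/3}.$$

**Theorem 4.** Let $0<a\le1/2$ and $C\ge1$. Suppose an algorithm guarantees $\mathrm{Gap}(x^t)\le Ct^{-a}$ for all $t$, in every $n$-player concave NZSG on a star whose payoffs are $2$-Lipschitz in own strategy. Then $C\ge c_an^{2a^2/(1+a)}$, where $c_a>0$ depends only on $a$. For $a=1/3$ this is $C=\Omega(n^{1/6})$.

Both proofs force $n-1$ leaves to travel a constant distance each. They then show that fast travel would expose a hub, player $0$, to a large gap in a game that the algorithm cannot rule out.

**Common construction.** Fix $m$ and $T\ge2m$, and let the dimension be at least $2T$. Run the algorithm for $T$ rounds. Once $x^t$ is chosen, pick for each player a unit vector $e_{i,t}$ orthogonal to $x_i^1,\dots,x_i^t$ and to her earlier vectors. Define
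$$\phi_i(x_i)=\min_{j\le2m}\langle e_{i,j},x_i\rangle\quad(i\ge1),\qquad \phi_0(x_0)=\min_{j\le T}\langle e_{0,j},x_0\rangle .$$
The supergradient returned for $\phi_i$ is the minimizing $e_{i,j}$ of least index. Since $\langle e_{i,j},x_i^t\rangle=0$ for $j\ge t$, it depends only on vectors already chosen. For the same reason, $\phi_0(x_0^t)\le0$.

Measure progress by
$$\xi_i=\frac1{\sqrt m}\sum_{j=m+1}^{2m}\langle e_{i,j},x_i\rangle,\qquad \Xi=\sum_{i\ge1}\xi_i .$$
Then $\xi_i^t=0$ for $t\le m$. Also $\xi_i\ge\sqrt m\,\phi_i$ and $\max\phi_i=1/\sqrt{2m}$. Hence
$$\text{if every leaf is }\tfrac1{5\sqrt m}\text{-optimal for }\phi_i\text{ in round }T,\text{ then }\Xi^T\ge\tfrac{n-1}2.\tag{11}$$

*Proof of Theorem 3.* Let $T=m^3$ and
$$\epsilon_t=\frac16\Big(\frac n{\max(t,m)\ln m}\Big)^{1/3}\le\frac14 .$$
Suppose that $\mathrm{Gap}(x^t)\le\epsilon_t$ for $m<t\le T$ in every admissible game.

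We use games in which the hub receives $F=\Psi(\Xi,x_0)-\sum_{i\ge1}\phi_i(x_i)$ and each leaf receives $-F$. Here $\Psi$ is concave in $x_0$, convex and differentiable in $\Xi$, and $1$-Lipschitz in each argument. By differentiability, the leaves' supergradients together form a supergradient of the jointly concave function $-F(x_0,\cdot)$. So the game is monotone, like any two-player concave-convex game, and it is $2$-Lipschitz.

Run the construction with $\Psi=\phi_0(x_0)$, and let $g_0^s$ be the hub's feedback. We claim that
$$\Xi^t\le B_t:=4\sum_{s\le t}\epsilon_s^3\qquad\text{for all }t\le T.$$

Suppose the claim first fails in round $t$, so that $t>m$. Put $\vartheta=\Xi^t-2\epsilon_t$. For $s\le t$ we have $\Xi^s-\vartheta\le2\epsilon_t-4(t-s)\epsilon_t^3$. Comparison with an integral gives
$$\sum_{s\le t}(\Xi^s-\vartheta)_+^2\le4\epsilon_t^2+\tfrac23\le1.\tag{12}$$

Now consider the game with
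$$\Psi'(\Xi,x_0)=\max_{0\le c\le1}\ \min_{s\le t}\Big(\langle g_0^s,x_0\rangle+c(\Xi-\Xi^s)-\frac{\epsilon_t}2c^2\Big).$$
The minimum is jointly concave in $(c,x_0)$, strictly concave in $c$, and affine in $\Xi$ with slope $c$. So $\Psi'$ has all the required properties.

We have $\Psi'(\Xi,x_0)\ge\phi_0(x_0)$, and $\Psi'(\Xi^s,x_0)\le\langle g_0^s,x_0\rangle$ for $s\le t$. Both are equalities at $(\Xi^s,x_0^s)$. At that point, therefore, $g_0^s$ is a supergradient and $\partial\Psi'/\partial\Xi=0$. All feedback through round $t$ remains valid, so the algorithm plays the same $x^t$ in the new game.

Let $u_0$ have coordinate $\max\{(\Xi^s-\vartheta)_+:s\le t,\ g_0^s=e_{0,j}\}$ along each $e_{0,j}$, with an empty maximum read as zero. By (12), $\|u_0\|\le1$. Taking $c=1$ gives
$$\Psi'(\Xi^t,u_0)\ge\Xi^t-\vartheta-\epsilon_t/2=\tfrac32\epsilon_t .$$
But $\Psi'(\Xi^t,x_0^t)=\phi_0(x_0^t)\le0$. The hub's gap exceeds $\epsilon_t$, a contradiction. This proves the claim.

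Finally, $\epsilon_T\le1/(5\sqrt m)$, so (11) gives $\Xi^T\ge n/4$. This contradicts
$$B_T\le\frac{4n}{216}\cdot\frac{1+2\ln m}{\ln m}<\frac n4 .\qquad∎$$

For $n>2$ the function $\Psi'$ couples the leaves, so that game need not be an NZSG. The next proof uses pairwise payments only.

*Proof of Theorem 4.* Let $\epsilon_t=Ct^{-a}$, $m=\lceil(3C)^{1/a}\rceil$ and $T=\lceil(5C\sqrt m)^{1/a}\rceil\ge2m$. Run the construction in the NZSG where the hub pays $\phi_i(x_i)$ to leaf $i$ and receives feedback $0$. Let $R_i^t=\max_{s\le t}\xi_i^s$. We claim that for $m<t\le T$,
$$\sum_{i\ge1}(R_i^t-R_i^{t-1})<3\epsilon_t .$$

Otherwise, choose $0\le\delta_i\le R_i^t-R_i^{t-1}$ with $\sum_i\delta_i=3\epsilon_t\le1$. Choose a unit vector $e\perp x_0^t$, and let $z=(1+\langle e,x_0\rangle)/2$. Make leaf $i$ pay the hub the additional amount
$$z\,(\xi_i-R_i^{t-1})_++(1-z)(\xi_i-R_i^{t-1}-\delta_i)_+ .$$
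This payment is convex and $1$-Lipschitz in $x_i$. It is affine in $x_0$, with gradient of norm at most $\delta_i/2$. So the new game is admissible.

The payment is nonnegative, and it vanishes for every $x_0$ when $\xi_i\le R_i^{t-1}$. All feedback before round $t$ remains valid, so the algorithm again plays $x^t$. There $z=1/2$, and by moving to $x_0=e$ the hub gains $\frac12\sum_i\delta_i>\epsilon_t$. This contradiction proves the claim.

Since $R_i^m=0$ and $\epsilon_T\le1/(5\sqrt m)$, the claim and (11) give
$$\frac{n-1}2\le3\sum_{t\le T}\epsilon_t\le6CT^{1-a}=O_a\big(C^{(1+a)/(2a^2)}\big).\qquad∎$$

## 5 Conclusion

With a known horizon, a Lipschitz concave NZSG can be learned as fast as a single concave function can be maximized, up to logarithms, with a guarantee for every player. When a deterministic polynomial rate must hold in every round, the number of players enters polynomially.

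Several questions remain open. We have not determined the exact power of $\log n$ for a known horizon. At the rate $t^{-1/3}$, the exponent of $n$ is $1/3$ for monotone games, but for NZSGs we only place it between $1/6$ and $1/3$. Theorems 3 and 4 do not cover randomized algorithms or fixed dimension.

## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically. NeurIPS (2018)
2. Ao, R., Cen, S., Chi, Y.: Asynchronous gradient play in zero-sum multi-agent games. arXiv:2211.08980 (2022)
3. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: ε-enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Kluwer (1999)
4. Cai, Y., Candogan, O., Daskalakis, C., Papadimitriou, C.: Zero-sum polymatrix games: a generalization of minmax. Math. Oper. Res. 41 (2016)
5. Cai, Y., Luo, H., Wei, C.-Y., Zheng, W.: From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464 (2025)
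6. Cai, Y., Zheng, W.: Doubly optimal no-regret learning in monotone games. arXiv:2301.13120 (2023)
7. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. 199 (2014)
8. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. COLT (2018)
9. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988)
10. Goldberg, P.W., Marmolejo-Cossío, F.J., Wu, Z.S.: Logarithmic query complexity for approximate Nash computation in large games. arXiv:1610.08906 (2016)
11. Hirvonen, J., Schmid, L., Chatterjee, K., Schmid, S.: Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory. arXiv:2102.13457 (2021)
12. Hofbauer, J., Sorin, S.: Best response dynamics for continuous zero-sum games. Discrete Contin. Dyn. Syst. B 6 (2006)
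13. Kadan, A., Fu, H.: Exponential convergence of gradient methods in concave network zero-sum games. arXiv:2007.05477 (2020)
14. Kim, J.-H., Alacaoglu, A.: Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257 (2026)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
16. Orabona, F., Pál, D.: Coin betting and parameter-free online learning. NeurIPS (2016)
17. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22 (1994)
18. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave n-person games. Econometrica 33 (1965)
19. Zheng, T., Li, J., So, A.M.-C.: Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056 (2026)
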